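# How Many Feature Views Does Covariate Shift Correction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting methods for covariate shift usually give each training example one weight, shared by all of its features. The robust classifier of Liu and Ziebart (2017) instead splits the features into views and gives each view its own generalization distribution. We determine how much this freedom is worth for estimating the testing statistics of $d$ features, when the input densities are known and the label distribution is arbitrary. For every pair of input distributions, every feature map and every sample size, $k$ views come within a factor $O(d^{1/(2k)})$ of the minimax risk over all estimators. For every fixed $k$, this order is the best possible. Order $\log d$ views are necessary and sufficient for a constant factor. Weighted least squares can lose a factor of order $\sqrt d$, however its weights and regularizer are computed from the inputs. The same views give test loss guarantees for robust classification under general losses.

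## 1 Introduction

Under **covariate shift**, training and testing inputs have different distributions, but labels are generated from inputs in the same way. The standard correction multiplies each training example by the ratio of the testing and training densities. This removes the bias, but the variance can be very large. The ratio is therefore often flattened, clipped or replaced by optimized weights. Each of these remedies makes one decision per example and applies it to all features.

Liu and Ziebart (2017) relax this restriction. In their adversarial formulation, each *view* of the features is trusted on its own *generalization distribution*, so an example can count fully for some features and hardly at all for others. They choose these distributions heuristically and report empirical gains. This leaves a basic question open. Can several views achieve something that no single reweighting can, and how many views are enough?

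In this paper, we answer the question in two parts. First, we construct $k$ orthogonal views whose risk is within $O(d^{1/(2k)})$ of that of the best estimator of any kind, on every instance. Their generalization distributions are the testing distribution conditioned on nested sets, and no overlap or moment condition on the density ratio is needed. Second, we show that the exponent $1/(2k)$ cannot be improved, even with overlapping views and signed weights. In the worst case, one view loses a factor of order $d^{1/2}$, two lose $d^{1/4}$, three lose $d^{1/6}$, and a bounded loss takes order $\log d$ views. All proofs are in the supplement.

## 2 Background

### 2.1 Feature Statistics under Covariate Shift

Let $p$ and $q$ be the densities of $P_{\text{train}}$ and $P_{\text{test}}$ with respect to a common measure, which we omit from integrals. We may assume $p+q>0$ everywhere. Labels lie in $\{-1,+1\}$, and $\eta(x)=\mathbb E[Y\mid X=x]$ is an arbitrary measurable function into $[-1,1]$. We observe $m$ independent training examples $(X_i,Y_i)$.

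The feature map $\phi$ takes values in $\mathbb R^d$ and satisfies $0<\mathbb E_{\text{test}}|\phi(X)|<\infty$, where $|\cdot|$ is the Euclidean norm. We call $(p,q,\phi,m)$ an *instance* and treat it as known. The unknown quantity is the vector of testing statistics
$$\beta=\mathbb E_{\text{test}}[Y\phi(X)].$$
The risk of an estimator and the minimax risk of the instance are
$$R(\hat\beta)=\sup_\eta\mathbb E|\hat\beta-\beta|^2,\qquad R^*=\inf_{\hat\beta}R(\hat\beta)\in(0,\infty).$$

The features are *orthonormal* if $\mathbb E_{\text{test}}[\phi\phi^\top]=I$. In that case $|\hat\beta-\beta|^2$ is exactly the excess squared test loss of the predictor $\hat\beta\cdot\phi$ over the best linear predictor. Section 3.5 treats other losses.

### 2.2 Correction with a Single Weight

Importance weighting uses the weight $q/p$ (Shimodaira, 2000), and its guarantees depend on the second moment of that ratio (Cortes et al., 2010). Its variants include truncated weights (Ionides, 2008), relative density ratios (Yamada et al., 2013) and kernel mean matching (Huang et al., 2006).

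Several optimality results support using a single weight. Ma et al. (2023) show that truncated weights are nearly minimax for kernel regression over a class of shifts with bounded second moment. Ge et al. (2024) show that weighted maximum likelihood is minimax in certain misspecified problems with bounded density ratio. Neither result asserts optimality for each pair $(p,q)$.

The closest instance-wise result is for a scalar target. Building on Wang et al. (2017), Ma et al. (2022) prove that importance weighting on one well-chosen set, with a plug-in estimate elsewhere, is minimax up to a constant for bandit policy evaluation at every sample size. We show that a vector target needs a chain of such sets, and we determine its length.

A separate literature shows that linear estimators are nearly minimax in Gaussian models (Donoho et al., 1990; Donoho, 1994). For general vector targets, Juditsky and Nemirovski (2018) prove this up to a logarithmic factor. An unrestricted linear estimator corresponds to a separate weight function for every feature, so these results do not say how few weight functions suffice.

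### 2.3 Robust Prediction with Feature Views

Robust bias-aware prediction (Liu and Ziebart, 2014) minimizes test loss against an adversary whose label distribution must reproduce training statistics. In the multiview version (Liu and Ziebart, 2017), view $v$ has features $\phi_v$, a generalization distribution $P_{\text{gen}_v}$, and the statistic
$$\tilde\phi_v=\frac1m\sum_{i=1}^m\frac{P_{\text{gen}_v}(X_i)}{P_{\text{train}}(X_i)}\,Y_i\,\phi_v(X_i).$$

Let $\ell(\hat P,y)$ be a loss that is convex in the predicted distribution $\hat P$, and put
$$\Psi(a)=\min_{\hat P}\max_{y=\pm1}\{\ell(\hat P,y)+ya\}.\tag{1}$$
We assume that the minimum is finite and attained. Then $\Psi$ is convex and 1-Lipschitz. It equals $\log(e^a+e^{-a})$ for logloss and $\max\{1/2,|a|\}$ for 0-1 loss. Apart from a regularizer, the dual of the game minimizes
$$\mathbb E_{\text{test}}\Psi\Big(\sum_v\frac{P_{\text{gen}_v}(X)}{P_{\text{test}}(X)}\,\theta_v\cdot\phi_v(X)\Big)-\sum_v\theta_v\cdot\tilde\phi_v.\tag{2}$$
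The labels enter only through the $\tilde\phi_v$. Double-weighting (Segovia-Martín et al., 2023) optimizes one generalization distribution shared by all features, so it has one view in our sense.

## 3 Minimax Multiview Reweighting

### 3.1 Formulation

We hold the feature map fixed and let the learner choose both the views and their weights.

**Definition 1.** A **$k$-view scheme** is an estimator
$$\hat\beta=\frac1m\sum_{i=1}^m\sum_{v=1}^k w_v(X_i)\,Y_i\,M_v\phi(X_i),$$
where the $d\times d$ matrices $M_v$ and the real functions $w_v$ depend only on the instance. We write $R_k$ for the infimum of the risks of such schemes.

**Definition 2.** A scheme is **nested** if the $M_v$ are orthogonal projections $\Pi_v$ that sum to $I$, and $w_v=(q/p)\mathbf 1_{S_v}$ for sets $\{p>0\}\supseteq S_1\supseteq\dots\supseteq S_k$. Zero projections and empty sets are allowed.

A nested scheme uses the statistics of Section 2.3 with $P_{\text{gen}_v}=P_{\text{test}}(\cdot\mid S_v)$ and $\phi_v=P_{\text{test}}(S_v)\Pi_v\phi$. Our upper bound uses only nested schemes, while our lower bound covers all schemes.

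### 3.2 Nested Generalization Distributions

**Theorem 1.** *For every instance and every $k\ge1$, some nested $k$-view scheme satisfies*
$$R(\hat\beta)\le 7000\,d^{1/(2k)}\,R^*.$$
*Moreover, $O(1+\log\min\{d,m\})$ nested views suffice for risk within a universal constant factor of $R^*$.*

The construction solves two concave maximization problems over $d\times d$ matrices, neither of which involves labels. The first yields a score $s(x)$ that measures how well the training distribution supports $x$. The second yields a matrix $A$. The views are groups of eigenspaces of $A$, and each $S_v$ is a superlevel set of $s$.

The main difficulty is the bias. Cutting each eigenspace at its own threshold is a triangular truncation, an operation whose norm generally grows with the number of blocks (Kwapień and Pełczyński, 1970). We optimize $A$ at two scales at once, and then use Richardson extrapolation between the scales to leave only geometrically decaying terms. As a result, the constant does not depend on $k$.

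**Reduction to one weight.** For $k=1$, the theorem says that discarding a suitable set of inputs and importance weighting the rest is always within $O(\sqrt d)$ of minimax. For $d=1$, this is the analogue of the result of Ma et al. (2022).

**Extension to many classes.** With multiclass features $\mathbf e_y\otimes\phi(x)$, the same views and sets work for any number of classes, with the constant doubled (Supplement A.2).

### 3.3 Understanding the Views

Consider a rare region with testing mass $r$ that receives $n$ training examples on average. Consider also a one-hot encoded variable that is uniform over $\tau$ levels in that region. Importance weighting the region adds about $r^2/n$ to the variance. Ignoring the region adds up to $r^2/\tau$ to the squared bias, because the missing mass is spread over $\tau$ orthogonal directions. The variable should therefore be generalized to the region roughly when $n>\tau$.

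Two features of the same example can disagree about this. When $n=\sqrt d$, an intercept should keep the region, while a variable with about $d$ levels should drop it. Either common decision is wrong for one of them by a factor $\sqrt d$. With $k+1$ variables whose numbers of levels grow geometrically up to $d$, two must share one of $k$ views. This suggests the factor $d^{1/(2k)}$.

### 3.4 The Cost of Too Few Views

Overlapping views or negative weights might seem to offer a way around this counting argument. The next theorem rules that out.

**Theorem 2.** *There is a universal $c>0$ with the following property. For all $d,k\ge1$, with $t=d^{1/(2k)}$, some instance with a finite input space and orthonormal features has*
$$R_k\ge\frac{c\,t}{\min\{k,\,1+\log t\}^2}\,R^*.$$

By Theorems 1 and 2, the supremum of $R_k/R^*$ over instances is $\Theta(d^{1/(2k)})$ for each fixed $k$. When $k$ varies with $d$, the supremum stays bounded if and only if $k=\Omega(\log d)$.

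Practical methods compute their weights from the sample and then multiply by an inverse weighted Gram matrix. For one view, the lower bound survives both steps.

**Theorem 3.** *For every $d\ge2$ there is an instance with orthonormal features and the following property. Let*
$$\hat\beta=M\sum_{i=1}^m w_iY_i\phi(X_i),$$
*where the matrix $M$ and the real weights $w_i$ are arbitrary functions of the instance, of $X_1,\dots,X_m$, and of independent randomness such as an unlabeled testing sample. Then*
$$R(\hat\beta)\ge\frac{\sqrt{d-1}}{1728}\,R_2.$$

This covers weighted least squares with any quadratic penalty and with exact, flattened, truncated, relative or kernel mean matching weights, provided that the weights and the penalty are chosen without labels. On this one instance, two views beat all of them by a factor of order $\sqrt d$.

### 3.5 Bounding Test Loss for General Losses

With exact testing statistics and $P_{\text{gen}}=P_{\text{test}}$, the objective (2) would be
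$$W(\theta)=\mathbb E_{\text{test}}\Psi(\theta\cdot\phi(X))-\theta\cdot\beta.$$
For logloss, $W(\theta)$ is the test loss of the logistic model with parameter $\theta$.

For a nested scheme, put $\psi=\sum_v\mathbf 1_{S_v}\Pi_v\phi$. With a quadratic regularizer, (2) becomes
$$\hat\theta=\arg\min_\theta\ \mathbb E_{\text{test}}\Psi(\theta\cdot\psi(X))-\theta\cdot\hat\beta+\tfrac\lambda2|\theta|^2.$$
At $x$, the robust multiview classifier predicts a minimizer in (1) for $a=\hat\theta\cdot\psi(x)$.

**Theorem 4.** *(a) With the scheme of Theorem 1, for every loss as in Section 2.3, every $\lambda>0$ and every $\eta$, the expected test loss of the robust multiview classifier is at most*
$$\min_\theta\{W(\theta)+\lambda|\theta|^2\}+\frac{17500\,d^{1/(2k)}R^*}{\lambda}.$$

*(b) Suppose that $W_\lambda=W+\frac\lambda2|\cdot|^2$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. For any estimator $\hat\beta$, let $\check\theta$ minimize $W_\lambda$ with $\hat\beta$ in place of $\beta$. Then*
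$$\frac{R(\hat\beta)}{2L}\le\sup_\eta\mathbb E\big[W_\lambda(\check\theta)-\min W_\lambda\big]\le\frac{R(\hat\beta)}{2\mu}.$$
*Every learner that outputs a parameter vector arises in this way from some $\hat\beta$.*

The views do not depend on the loss or on $\lambda$. For logloss with orthonormal features, part (b) applies with $\mu=\lambda$ and $L=1+\lambda$. Theorems 1 and 2 therefore also describe the cost of $k$ views in regularized logistic regression, up to this condition number.

## 4 Conclusion

One weight per example can be polynomially suboptimal under covariate shift, and logarithmically many feature views always remove the gap. For fixed $k$, the worst-case cost of $k$ views has order $d^{1/(2k)}$.

The results have several limits. The input densities are assumed known, and the views are subspaces that need not align with the given coordinates. The lower bounds concern feature statistics and fitted parameters, not the test loss of arbitrary nonlinear predictors. The constants are not optimized, and a factor $\min\{k,1+\log t\}^2$ separates our bounds when $1\ll k\ll\log d$.

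## A Supplement

### A.1 Two Lemmas

Write $f=q\phi$, so that $\beta=\int\eta f$. Every scheme has the form $\hat\beta=\frac1m\sum_iY_ih(X_i)$ for a vector-valued function $h$. Define its residual $b=f-ph$, and put
$$\mathsf B=\sup_\eta\Big|\int\eta b\Big|=\sup_{|\zeta|=1}\int|\zeta\cdot b|,\qquad \mathsf V=\frac1m\int p|h|^2.$$

**Lemma 1.** $\max\{\mathsf B^2,\mathsf V\}\le R(\hat\beta)\le\mathsf B^2+\mathsf V$.

*Proof.* The bias is $-\int\eta b$. The total variance is at most $\mathsf V$, with equality at $\eta=0$. ∎

The next lemma supplies the benchmark for our construction. It follows the classical plan of reading a Gaussian prior from a dual solution, as in Juditsky and Nemirovski (2018), and it uses the van Trees argument (Gill and Levit, 1995). The function $\nu$ plays the role of the dominating measure in the little Grothendieck theorem (Pisier, 2012).

**Lemma 2.** *If $R^*<1/e$, there are $h_0$, with residual $b_0$, and a function $\nu\ge(p+q)/2$ such that*
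$$\int\nu\le2,\qquad\frac1m\int p|h_0|^2\le1,\qquad\int\frac{b_0b_0^\top}{\nu}\preceq I.$$

*Proof.* **Step 1: a concave function.** For $D\succ0$ and each $x$, let
$$\varphi_x(D)=\max\{2z\cdot f-mp|z|^2:\ z^\top D^{-1}z\le1\},\qquad\Phi(D)=\int\varphi_x(D).$$
Let $z(x)$ be the maximizer. It is unique when $f\ne0$, and we take $z=0$ when $f=0$. Put $h=mz$ and $b=f-ph$.

The optimality conditions give $b=\nu_0D^{-1}z$, where $\nu_0\ge0$ vanishes unless $z^\top D^{-1}z=1$. Hence
$$\nu_0=b\cdot z=\sqrt{b^\top Db},\qquad z\cdot f\ge0,\qquad\varphi_x(D)=2\nu_0+p|h|^2/m.$$
Also $b\cdot f=|b|^2+mp\nu_0$, so $|b|\le|f|$.

For any vector $h'$, with $b'=f-ph'$,
$$\varphi_x(D)=2z\cdot b'+p(2z\cdot h'-m|z|^2)\le2\sqrt{b'^\top Db'}+p|h'|^2/m,$$
with equality at $h'=h$. So $\varphi_x$ is a minimum of concave functions of $D$. The minimizing $b'$ is unique, by strict convexity if $p>0$ and trivially if $p=0$.

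Danskin's theorem now gives $\nabla\varphi_x(D)=bb^\top/\nu_0$, read as zero when $b=0$. Its norm is at most $|f|\lambda_{\min}(D)^{-1/2}$. We may therefore differentiate under the integral to get $\nabla\Phi(D)=\int bb^\top/\nu_0$.

**Step 2: $\Phi(D)-\operatorname{tr}D\le eR^*$.** Put $u=D^{-1/2}z$, so that $|u|\le1$. Draw $\xi\sim N(0,I_d)$ and let $\eta(x)=\sin(\xi\cdot u(x))$.

Given the inputs, the joint density $\pi$ of $\xi$ and the labels is smooth in $\xi$ and has Gaussian decay. Its gradient vanishes wherever $\pi$ does. With $a_i=\xi\cdot u(X_i)$, its score is
$$Z=\frac{\nabla_\xi\pi}{\pi}=-\xi+\sum_i\frac{Y_i\cos a_i}{1+Y_i\sin a_i}\,u(X_i).$$
Given $\xi$ and the inputs, the fractions are independent, with mean zero and variance at most one. Thus
$$\mathbb E|D^{1/2}Z|^2\le\operatorname{tr}D+m\int p|z|^2.$$

For any estimator of finite risk, integration by parts in $\xi$ gives
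$$\mathbb E\big[(\hat\beta-\beta)\cdot D^{1/2}Z\big]=\mathbb E\int\cos(\xi\cdot u)\,z\cdot f=\int e^{-|u|^2/2}\,z\cdot f\ge e^{-1/2}\int z\cdot f.$$
By Cauchy–Schwarz and the inequality $a^2/c\ge2a-c$ for $c>0$,
$$eR^*\ge\frac{(\int z\cdot f)^2}{\operatorname{tr}D+m\int p|z|^2}\ge\Phi(D)-\operatorname{tr}D.$$

**Step 3: the choice of $D$.** Let $\delta=(1-eR^*)/d$. Since $\Phi(D)\le2\|D\|^{1/2}\int|f|$, the function $\Phi(D)-\operatorname{tr}D$ attains its maximum over $\{D\succeq\delta I\}$. Fix a maximizer $D$.

First-order optimality in the directions $\zeta\zeta^\top$ gives $\nabla\Phi(D)\preceq I$. In the direction $\delta I-D$ it gives
$$\operatorname{tr}D\le\operatorname{tr}(D\nabla\Phi(D))+d\delta=\int\nu_0+d\delta.$$
Therefore
$$\int\nu_0+\frac1m\int p|h|^2=\Phi(D)-\int\nu_0\le\Phi(D)-\operatorname{tr}D+d\delta\le1.$$
Take $h_0=h$ and $\nu=\nu_0+(p+q)/2$. ∎

### A.2 Proof for Theorem 1

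All risks scale quadratically with $\phi$, so we may assume $R^*=1/3$. Take $\nu$ from Lemma 2, and put
$$s=mp/\nu,\qquad\rho=2d^{1/(2k)}\ge2,\qquad\|g\|_\nu^2=\int g^2/\nu.$$

**Step 1: soft residuals.** For $A\succ0$ define
$$b_A=(I+sA)^{-1}f,\qquad F(A)=\int\frac{f^\top A(I+sA)^{-1}f}{\nu}.$$
The integrand is the minimum over $h$ of $b^\top Ab/\nu+p|h|^2/m$, where $b=f-ph$, and the minimum is attained at $b=b_A$. So the integrand is concave and nondecreasing in $A$. Substituting $h_0$ gives
$$F(A)\le\operatorname{tr}A+1.\tag{3}$$

The gradient of $F$ is $G(A)=\int b_Ab_A^\top/\nu$. Differentiation under the integral is valid because, for $c_1I\preceq A\preceq c_2I$, the quantity $|b_A|^2/\nu$ is at most $1/c_1$ times the integrand of $F(c_2I)$. The description as a minimum also gives $\operatorname{tr}(AG(A))\le F(A)$.

**Step 2: optimizing at two scales.** Let $A$ maximize $F(A)+F(A/2)$ over the compact convex set
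$$\{A\succeq(\rho d)^{-1}I,\ \operatorname{tr}A\le2/\rho\}.$$
Put $H=G(A)+\frac12G(A/2)$. For a unit vector $\zeta$, the matrix $A'=(\rho d)^{-1}I+\zeta\zeta^\top/\rho$ is feasible. First-order optimality and (3) give
$$\zeta^\top H\zeta/\rho\le\operatorname{tr}(HA')\le\operatorname{tr}(HA)\le F(A)+F(A/2)\le4.$$
Write $b_1=b_A$ and $b_2=b_{A/2}$. By Cauchy–Schwarz, for all real $\alpha_1,\alpha_2$ and all $\zeta\in\mathbb R^d$,
$$\|\zeta\cdot(\alpha_1b_1+\alpha_2b_2)\|_\nu^2\le4\rho\,(\alpha_1^2+2\alpha_2^2)\,|\zeta|^2.\tag{4}$$

**Step 3: the scheme.** Put $s_v=\rho d\cdot\rho^{-2(k+1-v)}$ for $v=1,\dots,k+1$. Each eigenvalue $a$ of $A$ lies in $[1/(\rho d),(d+1)/(\rho d)]$. Since $\rho^{2k}>d+1$, we have $1/a\in(s_1,s_{k+1}]$.

Let $\Pi_v$ project onto the eigenspaces with $1/a\in(s_v,s_{v+1}]$, and let $S_v=\{s>s_v\}$. This defines a nested scheme, and
$$\|s_vA\Pi_v\|\le1,\qquad\|(s_{v+1}A)^{-1}\Pi_v\|\le1.\tag{5}$$

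**Step 4: variance.** If $a$ belongs to view $v$ and $s>s_v$, then $\rho^2as\ge1$. Hence $1/s\le2\rho^2a/(1+\rho^2as)$. By (3),
$$\mathsf V=\sum_v\int_{S_v}\frac{|\Pi_vf|^2}{s\nu}\le2F(\rho^2A)\le2(2\rho+1)\le5\rho.$$

**Step 5: bias.** The residual of the scheme is $b=\sum_v\mathbf 1\{s\le s_v\}\Pi_vf$. We compare it with $\tilde b=2b_1-b_2$. The identities $f=b_1+sAb_1=b_2+\frac12sAb_2$ imply
$$f-\tilde b=sA\big(2b_1-\tfrac12b_2\big),\qquad-\tilde b=(sA)^{-1}(2b_1-2b_2),$$
the second for $s>0$.

Fix a unit vector $\zeta$ and let $\zeta_v=\Pi_v\zeta$. Then $\zeta\cdot(b-\tilde b)=\sum_v\omega_v\chi_v$, where
$$(\omega_v,\chi_v)=\begin{cases}\big(s/s_v,\ \ (s_vA\zeta_v)\cdot(2b_1-\tfrac12b_2)\big)&\text{if }s\le s_v,\\[2pt] \big(1,\ \ -\zeta_v\cdot(2b_1-b_2)\big)&\text{if }s_v<s\le s_{v+1},\\[2pt] \big(s_{v+1}/s,\ \ ((s_{v+1}A)^{-1}\zeta_v)\cdot(2b_1-2b_2)\big)&\text{if }s>s_{v+1}.\end{cases}$$
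Applying (4) and (5) to the three cases gives
$$\|\chi_v\|_\nu^2\le4\rho\,(4.5+6+12)\,|\zeta_v|^2=90\rho\,|\zeta_v|^2.$$

The thresholds are geometric with ratio $\rho^2$, so at every $x$ we have $\sum_v\omega_v^2\le1+2/(1-\rho^{-4})<4$. Pointwise Cauchy–Schwarz then gives $\|\zeta\cdot(b-\tilde b)\|_\nu^2\le360\rho$. By (4), $\|\zeta\cdot\tilde b\|_\nu^2\le24\rho$. Hence $\|\zeta\cdot b\|_\nu\le24\sqrt\rho$, and
$$\Big(\int|\zeta\cdot b|\Big)^2\le\|\zeta\cdot b\|_\nu^2\int\nu\le1152\rho.$$

Altogether $\mathsf B^2+\mathsf V\le1157\rho\le7000\,d^{1/(2k)}R^*$, and Lemma 1 proves the first claim.

**Step 6: the number of views.** Take $k=1+\lfloor\log_2d\rfloor$, so that $4\le\rho^2\le8$. All eigenvalues of $A$ are at most 1, so every nonzero view has $s_v\ge1/8$. Since $s\le2m$, the views with $s_v\ge2m$ have $S_v=\emptyset$ and can be merged into one. Only $O(1+\log m)$ thresholds lie in $[1/8,2m)$. This proves the second claim. ∎

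**Many classes.** Let $\eta_y(x)=P(y\mid x)$, and estimate $\int\eta_yf$ by $\frac1m\sum_i\mathbf 1\{Y_i=y\}h(X_i)$. The total variance is at most $\mathsf V$. With independent random signs $\epsilon_y$, the squared bias is
$$\sum_y\Big|\int\eta_yb\Big|^2=\mathbb E\Big|\int\Big(\sum_y\epsilon_y\eta_y\Big)b\Big|^2\le\mathsf B^2.$$
Restricting to two classes and subtracting their estimates shows that the multiclass minimax risk is at least $R^*/2$.

### A.3 Proof for Theorem 2

**Padding.** Both lower bounds use the following device. Suppose that finitely many inputs have been specified, with training mass at most $1/2$, testing mass $q_0<1$, and contribution $\Sigma\preceq I$ to $\mathbb E_{\text{test}}[\phi\phi^\top]$.

Add $d$ inputs that share the remaining training and testing masses equally. Let their features be the columns of $(d(I-\Sigma)/(1-q_0))^{1/2}$. The features are now orthonormal. On the new inputs $q/p\le2$, so importance weighting them leaves no residual and adds at most $2d/m$ to $\mathsf V$.

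**The instance.** Fix integers $K>k$ and $\tau\ge16$ with $2\tau^{K-1}\le d$. For $i,j\in\{1,\dots,K\}$ put
$$d_j=\tau^{j-1},\qquad n_i=\tau^{i-1/2},\qquad\gamma=\tau^{-1/4}\le\tfrac12.$$
Choose disjoint blocks of coordinates of sizes $d_1,\dots,d_K$. An input is a pair $(i,\sigma)$, where $\sigma=(\sigma_1,\dots,\sigma_K)$ and $\sigma_j$ is a coordinate of block $j$. Its feature vector does not depend on $i$:
$$\phi(\sigma)=\sum_jd_j^{1/4}\mathbf e_{\sigma_j}.$$

Region $i$ consists of the inputs with first entry $i$. It has training mass $n_i/m$ and testing mass $\varepsilon n_i^{1/4}$, both spread uniformly over $\sigma$. Choose $\varepsilon$ small enough for padding, and then take $m$ large.

**The minimax risk is small.** On region $i$, importance weight the blocks $j\le i$ and drop the others. The regions contribute
$$\varepsilon^2\sum_i\sum_{j\le i}(d_j/n_i)^{1/2}\le\tfrac43K\gamma\varepsilon^2$$
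to $\mathsf V$.

Each coordinate of $\int\eta b$ in block $j$ has absolute value at most $\varepsilon\sum_{i<j}n_i^{1/4}d_j^{-3/4}$. That block therefore has norm at most $\varepsilon\sum_{i<j}(n_i/d_j)^{1/4}\le2\varepsilon\sqrt\gamma$. So $\mathsf B^2\le4K\gamma\varepsilon^2$, and for large $m$,
$$R^*\le6K\gamma\varepsilon^2.\tag{6}$$

**A rank obstruction.** Take any $k$-view scheme, with $h=\sum_vw_vM_v\phi$. Define
$$\kappa_{ij}(\sigma)=\frac{p(i,\sigma)}{q(i,\sigma)}\cdot\frac{h(i,\sigma)_{\sigma_j}}{d_j^{1/4}}.$$
For fixed $\sigma$, each view contributes a function of $i$ times a function of $j$. So the $K\times K$ matrix $\kappa(\sigma)$ has rank at most $k$.

Let $T_{ij}=\mathbf 1\{j\le i\}$. The inverse of $T$ is the identity minus a shift, so every singular value of $T$ is at least $1/2$. Put $l_{ij}=i-j$ for $j\le i$, and $l_{ij}=j-i-1$ for $j>i$. Call an entry *bad* if
$$|\kappa_{ij}-T_{ij}|>\gamma^{l_{ij}}/10.$$

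Replace every row of $\kappa$ that has a bad entry by the corresponding row of $T$. The result differs from $T$ by a matrix whose absolute row and column sums are at most $2/5$. That difference has operator norm at most $2/5$, so the result is invertible. The rows that were not replaced are thus linearly independent, and there are at most $k$ of them.

Let $N_+$ be the average over $\sigma$ of the number of rows with a bad entry at some $j>i$. Define $N_-$ in the same way for $j\le i$. We have shown that
$$N_++N_-\ge K-k.$$

**Bad entries are costly.** For $j>i$ we have $(d_j/n_i)^{1/2}=\gamma^{-1-2l_{ij}}$. Hence
$$\mathsf V\ge\varepsilon^2\,\mathbb E_\sigma\sum_{i,j}(d_j/n_i)^{1/2}\kappa_{ij}^2\ge\frac{\varepsilon^2N_+}{100\gamma}.$$

For the bias, let $\zeta$ have coordinates $\pm(Kd_j)^{-1/2}$ in block $j$, with independent uniform signs, and zeros outside the blocks. This is a unit vector. By Jensen's inequality, $\mathbb E_\zeta|\zeta\cdot b|\ge\max_j(Kd_j)^{-1/2}|b_{\sigma_j}|$. Also $b_{\sigma_j}=q\,d_j^{1/4}(1-\kappa_{ij})$, and $(n_i/d_j)^{1/4}=\gamma^{-1/2-l_{ij}}$ for $j\le i$. Hence
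$$\mathsf B\ge\frac{\varepsilon}{\sqrt K}\,\mathbb E_\sigma\sum_i\max_j\,(n_i/d_j)^{1/4}|1-\kappa_{ij}|\ge\frac{\varepsilon N_-}{10\sqrt{K\gamma}}.$$

One of $N_+$ and $N_-$ is at least $(K-k)/2$. Lemma 1 gives $R_k\ge\varepsilon^2(K-k)^2/(400K\gamma)$. Together with (6),
$$\frac{R_k}{R^*}\ge\Big(1-\frac kK\Big)^2\frac{\sqrt\tau}{2400}.\tag{7}$$

**Parameters.** Let $\Lambda=1+\log t$ and $K=k+\lceil k/\Lambda\rceil$. Then $K\le2k$ and $K-1\le k(1+1/\Lambda)$, so
$$1-\frac kK\ge\frac1{2\min\{k,\Lambda\}},\qquad d^{1/(2(K-1))}\ge t^{1-1/\Lambda}\ge\frac te.$$
Take $\tau=\lfloor d^{1/(K-1)}/2\rfloor$, which satisfies $2\tau^{K-1}\le d$. If $\tau\ge16$, then $\sqrt\tau\ge t/(2e)$ and (7) proves the theorem. Otherwise $t\le e\sqrt{32}$, and the theorem follows from $R_k\ge R^*$ on any finite instance with orthonormal features. ∎

### A.4 Proof for Theorem 3

**The instance.** Let $\tau=d-1$ and $n=\sqrt\tau$, and index the coordinates by $0,\dots,\tau$. The inputs $(1,\sigma)$ and $(2,\sigma)$, for $\sigma\in\{1,\dots,\tau\}$, both have features
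$$\phi(\sigma)=\mathbf e_0+\sqrt n\,\mathbf e_\sigma.$$
Region 1 has training mass $n/m$ and testing mass $r$. Region 2 has training mass $1/4$ and testing mass $\tau^2r$. All four masses are uniform over $\sigma$. Choose $r$ small enough for the padding of A.3, and then take $m$ large.

**Two views.** Use the views $\operatorname{span}(\mathbf e_0)$ and its orthogonal complement, and drop region 1 from the second view only. Then $\mathsf V\le r^2/n+O(1/m)$ and $\mathsf B^2\le r^2n/\tau=r^2/n$. So $R_2\le3r^2/n$ for large $m$.

**One weight.** Write the given estimator as $\sum_iY_ic_i$, with $c_i=w_iM\phi(X_i)$, and let $R$ be its risk. It suffices to show $R\ge r^2/576$, so we may assume $R\le r^2/16$.

For a set $S$, compare $\eta=1$ with $\eta=1-2\cdot\mathbf 1_S$. The labels are deterministic in both cases, and the $c_i$ do not depend on them. Taking half the difference of the two errors gives
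$$\mathbb E\Big|\sum_{i:X_i\in S}c_i-\int_Sf\Big|^2\le R.\tag{8}$$

Each of the following events has probability at least $3/4$.

1. *For every $\sigma$, some scalar multiple of $M\phi(\sigma)$ lies within $1/2$ of $\phi(\sigma)$.* Apply (8) to $S=\{(2,\sigma)\}$, for which $\int_Sf=\tau r\,\phi(\sigma)$. By Markov's inequality, each $\sigma$ fails with probability at most $4R/(\tau r)^2\le1/(4\tau^2)$. Now take a union bound.
2. *The zeroth coordinates $c_{i,0}$ of the examples in region 1 sum to at least $r/2$.* Apply (8) to region 1. The failure probability is at most $4R/r^2\le1/4$.
3. *Region 1 contains at most $4n$ examples.* This is Markov's inequality.

All three hold with probability at least $1/4$. On the first event, the multiple of $M\phi(\sigma)$ has zeroth coordinate at most $3/2$ in absolute value, and coordinate $\sigma$ at least $\sqrt n/2$. Every example in region 1 therefore has $|c_i|\ge\sqrt n\,|c_{i,0}|/3$. On all three events, Cauchy–Schwarz gives
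$$\sum_i|c_i|^2\ge\frac n9\cdot\frac{(r/2)^2}{4n}=\frac{r^2}{144}.$$
Under $\eta=0$, the mean squared error equals $\mathbb E\sum_i|c_i|^2$. Hence $R\ge r^2/576\ge nR_2/1728$. ∎

### A.5 Proof for Theorem 4

**(a)** Define
$$U(\theta)=\mathbb E_{\text{test}}[\Psi(\theta\cdot\psi)-Y\theta\cdot\psi]+\tfrac\lambda2|\theta|^2.$$
By (1), the prediction for a score $a$ has loss at most $\Psi(a)-ya$ on label $y$. So the test loss is at most $U(\hat\theta)$.

Since $\mathbb E\hat\beta=\mathbb E_{\text{test}}[Y\psi]$, the vector $\hat\beta-\mathbb E\hat\beta$ is a subgradient of $U$ at $\hat\theta$. Strong convexity gives
$$\mathbb EU(\hat\theta)\le\min U+\frac{\mathsf V}{2\lambda}.$$

The residual is $b=q(\phi-\psi)$, and $a\mapsto\Psi(a)-ya$ is 2-Lipschitz. Therefore
$$U(\theta)\le W(\theta)+2\mathsf B|\theta|+\tfrac\lambda2|\theta|^2\le W(\theta)+\lambda|\theta|^2+\frac{2\mathsf B^2}\lambda.$$
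By Lemma 1, the two error terms sum to at most $5R(\hat\beta)/(2\lambda)$. Now apply Theorem 1.

**(b)** Smoothness and strong convexity give, for every $\theta$,
$$\frac{|\nabla W_\lambda(\theta)|^2}{2L}\le W_\lambda(\theta)-\min W_\lambda\le\frac{|\nabla W_\lambda(\theta)|^2}{2\mu}.$$
The map $\theta\mapsto\nabla W_\lambda(\theta)+\beta$ does not depend on $\eta$, and $\check\theta$ is the unique point that it sends to $\hat\beta$. So $\nabla W_\lambda(\check\theta)=\hat\beta-\beta$, which proves both bounds. Applying the same map to the output of any learner gives an estimator $\hat\beta$ whose $\check\theta$ is that output. ∎
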